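# High-Confidence Minimax Rates for Feature Screening by Absolute Distribution Difference with Interval-Valued Response

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhong et al. (2023) screen $p$ binary predictors of an interval-censored response by the absolute distribution difference (ADD), a weighted $L_1$ distance between two conditional distribution functions. Their uniform error bound requires the interval endpoints to take finitely many values. We remove this requirement and find the best possible bound. We assume that the endpoints are noninformative and that their law dominates a fixed multiple of the given weight. No smoothness is assumed, and predictors may be rare. For every weight, whether discrete, continuous or mixed, we construct an estimator with an explicit finite-sample error bound. Let $N$ be the expected size of the smallest predictor class. If $p\ge4$, the failure probability is $\alpha\le\min(1/8,1/p)$, and $N\ge\log(p/\alpha)$, the bound is minimax up to constants over the laws satisfying these assumptions. It is then also the order of the smallest ADD gap between active and inactive predictors that allows recovery of an active set of known size. For a continuous weight, with $p$ and $1/\alpha$ polynomial in $N$, the rate is $(N\log^2N)^{-1/3}$, which the maximum likelihood plug-in does not attain.

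**KEYWORDS:** Feature screening; Interval censoring; Minimax rate; Nonsmooth functional; Polynomial approximation

## 1. Introduction

Advertised salaries and periodically monitored failure times are recorded as intervals, often together with a very large number of binary predictors. For such data, Zhong et al. (2023) rank the $k$th predictor by its absolute distribution difference $\omega_k$. They estimate it by plugging in the nonparametric maximum likelihood estimator (NPMLE). Their Theorem 3.1 states that, for $0\le\tau<1/2$ and $\log p=o(n^{1-2\tau})$,

$$\Pr\Big\{\max_{k\le p}|\hat\omega_k-\omega_k|\ge cn^{-\tau}\Big\}\le p\,O\{n^{\tau-1/2}\exp(-an^{1-2\tau})\}.\tag{1.1}$$

Sure screening in the sense of Fan and Lv (2008) follows when the active signals are at least $2cn^{-\tau}$. The endpoints are assumed to lie in a finite set. The dependence of (1.1) on that set and on the predictor frequencies is not quantified.

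Two difficulties arise in going further. The first is that a rich set of endpoints makes the problem nonparametric. For current status data on a grid, the NPMLE changes behavior at about $n^{1/3}$ grid points (Tang, Banerjee, and Kosorok 2012). Moreover, real endpoints are heaped unevenly, so their number alone does not describe the difficulty. Other screening methods for interval-censored data are given by Hu et al. (2020), Zhang et al. (2023) and Li et al. (n.d.), and are explored numerically by Chen, Lam, and Liu (2023). They use other marginal utilities and, to our knowledge, come with no lower bounds.

The second difficulty is that $\omega_k$ is a nonsmooth functional. Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) treat such functionals by estimating an approximating polynomial without bias, and they prove lower bounds by matching moments. Jiao, Han, and Weissman (2018) use data-dependent approximation regions and pointwise approximation bounds for the $L_1$ distance between discrete laws. We borrow all of these ideas. The closest rate result known to us is that of Han, Jiao, and Mukherjee (2020). In white noise, they obtain the minimax rate $(n\log n)^{-1/3}$ for the $L_1$ norm over balls of the Besov space $B^1_{1,\infty}$, a space that contains differences of distribution functions.

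This article makes three contributions. First, for noninformative endpoints whose law dominates a multiple of the weight, we prove a finite-sample replacement for (1.1). It uses a new estimator and holds for every weight and all predictor frequencies. Second, for every weight we prove a matching minimax lower bound when the failure probability is at most $1/p$, which is the regime of (1.1). The lower bound applies also to recovery of the active set. Third, we determine when a bound like (1.1) is possible. For predictors that are not rare, it can be achieved for all weights on $L$ points if and only if $\min(L,n^{1/3})=O(n^{1-2\tau})$.

For continuous weights our rate is faster than the Besov rate above, although the distribution functions may jump anywhere. The reason is that their dyadic increments have known signs and are small on average. They therefore lie near an end of their range, where polynomial approximation is unusually accurate. This lets the polynomial degree decrease geometrically with the scale.

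Section 2 gives the setting and Section 3 the estimator and main theorems. Section 4 evaluates the rate for particular weights, and Section 5 concludes. The proofs are in the supplementary materials at the end.

## 2. Data and Setups

### 2.1. Data

Let $Y>0$ be the response, $\mathbf x=(X_1,\dots,X_p)\in\{0,1\}^p$ the predictors, and $0\le Y^L<Y^U$ the endpoints. Positivity is only a choice of scale. We observe $n$ independent copies of
$$\big(\mathbf x,\;Y^L,\;Y^U,\;I(Y\le Y^L),\;I(Y\le Y^U)\big).$$
Let $T$ be one of the two endpoints, chosen by a fair coin, and put $\Delta=I(Y\le T)$. Let $\rho_k=\min\{\Pr(X_k=0),\Pr(X_k=1)\}>0$. The active set $\mathcal D$ consists of those $k$ for which $\Pr(Y\le y\mid\mathbf x)$ depends on $X_k$ for some $y$.

### 2.2. Setups

Let $F_{+k}$ and $F_{-k}$ be the distribution functions of $Y$ given $X_k=1$ and $X_k=0$. Fix a known probability measure $W$ on $(0,\infty)$. We write $W(y)$ for its distribution function and $W^{-1}(v)=\inf\{y:W(y)\ge v\}$. The ADD is
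$$\omega_k=\int|F_{+k}-F_{-k}|\,dW.$$

For dyadic $h\in\{1,1/2,1/4,\dots\}$, set $y_i=W^{-1}(ih)$ for $0<i<1/h$, with $y_0=0$ and $y_{1/h}=\infty$. Let $\mathcal B_h$ be the partition of $(0,\infty)$ into the distinct singletons $\{y_i\}$, $0<i<1/h$, and the nonempty open intervals $(y_i,y_{i+1})$. We call its members *pieces*. For a confidence parameter $t\ge1$, put
$$\lambda(w)=\log\Big(e+\frac1{tw}\Big),\qquad \chi(w)=\frac{w}{\lambda(w)},\qquad \psi(w)=\sqrt{\chi(w)},\qquad \Psi_h=\sum_{A\in\mathcal B_h}\psi\{W(A)\},$$
with $\psi(0)=0$. The rate in our theorems is

$$r_W(N,t)=\sqrt{\frac tN}+\inf_{h\ \mathrm{dyadic}}\Big\{\chi(h)+\frac{\Psi_h}{\sqrt N}\Big\}.\tag{2.1}$$

It decreases in $N$ and increases in $t$. Halving $N$ or doubling $t$ at most doubles it.

## 3. Statistical Methodology

### 3.1. A New Estimator of the ADD

We need a classical smoothing operator. For $b\ge1$, the Fejér–Korovkin kernel is the probability density on $[-\pi,\pi]$ proportional to
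$$\Big|\sum_{j=0}^b\sin\frac{(j+1)\pi}{b+2}\,e^{ij\zeta}\Big|^2.$$
It is an even trigonometric polynomial of degree $b$, and under it $E\cos\zeta=\cos\{\pi/(b+2)\}$ (Korovkin 1960). For $u=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$, we call $U=\sin^2\{(\phi+\zeta)/2\}$ the *degree-$b$ perturbation* of $u$.

Fix $k$ and $t\ge1$. Split the sample into groups $g\in\{+,-\}$ according to $X_k$, and let $N_k$ be the smaller group size. If $N_k<t$, set $\tilde\omega_k=0$. Otherwise proceed as follows.

**Step 1: blocks.** Choose the dyadic $h\in[N_k^{-1/2},1]$ minimizing $\chi(h)+\Psi_h/\sqrt{N_k}$. Each piece of positive mass gives a *block* in $(0,1]$:

- A singleton $\{y\}$ gives the *atom block* $B=(W(y-),W(y)]$. Its two *guards* are $B^-=B^+=B$.
- An interval $(y_i,y_{i+1})$ gives the *gap block* $B=(W(y_i),W(y_{i+1}-)]$, which lies in $(ih,(i+1)h]$. Its guards are $B^-=((i-1)h,ih]$ and $B^+=((i+1)h,(i+2)h]$.

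Let $w_B$ be the length of $B$. Let $K=K_B=2^J$ be the largest power of two not exceeding $\max\{1,\lambda(w_B)/3000\}$. Repeated halving divides $B$ into $2^l$ *cells* of level $l$, for $0\le l\le J$. The $K$ cells of level $J$ are the *leaves*.

**Step 2: bins.** For each observation, draw $\xi$ uniformly on $(0,1)$ and set $V=W(T-)+\xi W(\{T\})$. Retain the observation if $0<V<1$ and $W^{-1}(V)=T$. Independently assign it a role. The roles "left", "right", "atom" and "leaf" each have probability $1/6$, and "level $l$" has probability $2^{-l}/6$ for $l\ge0$.

A *bin* is the set of retained observations with a given group and role whose $V$ lies in a given interval. For each group, block $B$ owns the following bins.

| Bins | Role and interval | Weight |
|---|---|---|
| Guard bins of a gap block | "left" in $B^-$; "right" in $B^+$ | $1$ |
| Guard bin of an atom block | "atom" in $B$, used for both guards | $1$ |
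| Leaf bins | "leaf" in each leaf | $K$ |
| Level bins | "level $l$" in each cell of level $l$ | $4^l$ |

A guard outside $(0,1]$ has no bin. All bins are disjoint, including those of different blocks. Let $m_B$ be the minimum of weight times size over the bins of $B$. If $w_B<1/N_k$ or $m_B<2K^3$, set $Z_B=0$. Otherwise put $s=s_B=(K/m_B)^{1/2}\le1$ and continue.

**Step 3: localization.** Write $\hat\mu_g(\cdot)$ for the mean of $\Delta$ in a guard bin or leaf bin. For a guard outside $(0,1]$, use $0$ on the left and $1$ on the right. Define
$$P_B=\frac1K\sum_{\text{leaves }I}|\hat\mu_+(I)-\hat\mu_-(I)|,\qquad a_g=\hat\mu_g(B^-)-14s,$$
$$M=\max\Big[s,\ \max_g\{\hat\mu_g(B^+)-\hat\mu_g(B^-)\}+28s\Big].$$
If $M>Ks$, set $Z_B=P_B$. Otherwise continue.

**Step 4: polynomial correction.** For a leaf $I$, let $B=I_0\supset\dots\supset I_J=I$ be the cells containing it. Put $\epsilon_0=1$. For $l\ge1$, put $\epsilon_l=1$ if $I_l$ is the right half of $I_{l-1}$, and $\epsilon_l=-1$ otherwise. For $u=(u_{gl})\in[0,1]^{2(J+1)}$, define
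$$H_I(u)=\Big|\frac{a_+-a_-}M+\sum_{l=0}^J\epsilon_l(u_{+l}-u_{-l})\Big|-\frac{|a_+-a_-|}M,\qquad Q_I(u)=EH_I(U).$$
Here the $U_{gl}$ are independent perturbations of the $u_{gl}$, of degree $b_l=\lceil K2^{-l/4}\rceil\le K$. By Lemma S.2, $Q_I$ is a polynomial of degree at most $b_l$ in $u_{gl}$.

Split each level bin, in sample order, into $2K$ equal batches of the largest possible size. For a cell $I'$, denote the batch means of $\Delta$ by $A_{g1}(I'),\dots,A_{g,2K}(I')$. For $j\le K$, set
$$\hat u_{g0j}=\frac{A_{gj}(B)-a_g}{M},\qquad \hat u_{glj}=\epsilon_l\frac{A_{gj}(I_l)-A_{g,K+j}(I_{l-1})}{M}\quad(l\ge1).$$
Form $\hat Q_I$ by replacing each power $u_{gl}^{\,q}$ in the monomials of $Q_I$ with $\prod_{j\le q}\hat u_{glj}$. With $R=R_B=e^{363K}$, let
$$Z_B^0=|a_+-a_-|+\frac MK\sum_{\text{leaves }I}\hat Q_I,\qquad Z_B=\text{the point of }[P_B-Rs,\,P_B+Rs]\text{ nearest }Z_B^0.$$

**Step 5: aggregation.** The estimator $\tilde\omega_k$ is the point of $[0,1]$ nearest $\sum_Bw_BZ_B$.

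### 3.2. Sure Screening and Its Optimality

We impose two conditions, for every $k$.

**(C1)** $(Y^L,Y^U)$ and $Y$ are conditionally independent given $X_k$.

**(C2)** For a constant $\kappa\ge1$, $\Pr(T\in A\mid X_k)\ge W(A)/\kappa$ for all Borel sets $A$.

Condition (C1) is the noninformative censoring that underlies the likelihood of Zhong et al. (2023). Condition (C2) says that endpoints occur wherever the weight has mass. Both hold if the endpoints are independent of $(\mathbf x,Y)$ and have a fixed law with finite support carrying $W$. The estimator uses neither $\kappa$ nor the $\rho_k$.

Following the ranking condition of Zhu et al. (2011), define the *gap* as $\min_{k\in\mathcal D}\omega_k-\max_{k\notin\mathcal D}\omega_k$.

**Theorem 3.1.** *Under (C1) and (C2), there is a constant $C$, depending only on $\kappa$, such that for all $W$, $n$, $k$ and $t\ge1$,*
$$\Pr\{|\tilde\omega_k-\omega_k|>C\,r_W(n\rho_k,t)\}\le e^{-t}.\tag{3.1}$$
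*Consequently, let $\gamma=C\,r_W(n\min_k\rho_k,t)$ and $\widetilde{\mathcal D}=\{k:\tilde\omega_k\ge2\gamma\}$. With probability at least $1-pe^{-t}$,*
$$\max_k|\tilde\omega_k-\omega_k|\le\gamma\qquad\text{and}\qquad\{k:\omega_k\ge3\gamma\}\subseteq\widetilde{\mathcal D}\subseteq\{k:\omega_k\ge\gamma\}.\tag{3.2}$$
*On this event, if the gap exceeds $2\gamma$, the $|\mathcal D|$ largest estimates are exactly those of the active predictors. If $\min_{k\in\mathcal D}\omega_k\ge3\gamma$, then $\Pr(\mathcal D\subseteq\widetilde{\mathcal D})\ge1-|\mathcal D|e^{-t}$.*

Keeping every predictor is trivially a sure screening rule. Optimality must therefore concern the uniform error or the separation of active from inactive predictors. Fix $\kappa\ge2$ and $0<\rho\le1/2$, and put $N=n\rho$. Let $\mathcal P$ be the class of laws satisfying (C1), (C2) and $\min_k\rho_k\ge\rho$.

**Theorem 3.2.** *There is a universal $c>0$ with the following property. Let $W$ be arbitrary, $p\ge4$, $0<\alpha\le1/8$ and $N\ge\log(p/\alpha)$. Put*
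$$\delta=c\Big\{r_W\big(N,\log(1/\alpha)\big)+\sqrt{(\log p)/N}\Big\}.$$

*(a) For every selection rule $\widehat{\mathcal D}$, possibly randomized and given $|\mathcal D|$, some law in $\mathcal P$ has gap at least $\delta$ and $\Pr(\widehat{\mathcal D}\ne\mathcal D)>\alpha$.*

*(b) For all estimators $\hat\omega_1,\dots,\hat\omega_p$, some law in $\mathcal P$ has $\Pr\{\max_k|\hat\omega_k-\omega_k|\ge\delta/2\}>\alpha$.*

*Remark.* If also $\alpha\le1/p$, then $\log(p/\alpha)\le2\log(1/\alpha)$, so Theorem 3.1 with $t=\log(p/\alpha)$ matches Theorem 3.2. For every $W$, the smallest uniform error attainable over $\mathcal P$ with confidence $1-\alpha$ then has order $r_W\{N,\log(p/\alpha)\}$. This is a minimax quantile in the terminology of Ma, Verchand, and Samworth (2024). The smallest gap that permits recovery of $\mathcal D$, given its size, has the same order.

## 4. Application to Grids and Continuous Endpoints

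For $L\in\{1,2,\dots,\infty\}$, let $\mathcal W_L$ be the set of weights with at most $L$ support points. Thus $\mathcal W_\infty$ contains all weights. Call $W$ *$L$-uniform* if it is uniform on $L$ points, or continuous when $L=\infty$.

**Proposition 4.1.** *For $W\in\mathcal W_L$ and $1\le t\le N$, up to a universal constant,*
$$r_W(N,t)\lesssim\sqrt{\frac tN}+\min\bigg[\Big\{\frac{L}{N\log(e+L/t)}\Big\}^{1/2},\ \Big\{\frac1{N\log^2(e+N^{1/3}/t)}\Big\}^{1/3}\bigg].\tag{4.1}$$
*The first entry of the minimum is infinite if $L=\infty$. The reverse inequality also holds if $W$ is $L$-uniform.*

For continuous $W$, fixed $\alpha\le1/8$ and $\varepsilon>0$, and $\log4\le\log p\le N^{1/3-\varepsilon}$, the two theorems therefore give the exact rate $(N\log^2N)^{-1/3}$. The same holds when $p$ and $1/\alpha$ are polynomial in $N$.

**Corollary 4.2.** *Let $N\to\infty$, $0\le\tau<1/2$, $p\ge4$ and $\log p=o(N^{1-2\tau})$. Allow $L$ to depend on $n$.*

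*(a) Suppose $\min(L,N^{1/3})=O(N^{1-2\tau})$. For every $c>0$ there is $a>0$ such that, with $t=aN^{1-2\tau}$, for all large $n$, all $W\in\mathcal W_L$ and all laws in $\mathcal P$,*
$$\Pr\Big\{\max_k|\tilde\omega_k-\omega_k|\ge cN^{-\tau}\Big\}\le p\exp(-aN^{1-2\tau}).\tag{4.2}$$
*If also $\min_{k\in\mathcal D}\omega_k\ge2cN^{-\tau}$, thresholding at $cN^{-\tau}$ retains $\mathcal D$ with probability at least $1-|\mathcal D|\exp(-aN^{1-2\tau})$.*

*(b) If the condition on $L$ fails and $W$ is $L$-uniform, no estimator satisfies (4.2) over $\mathcal P$ for all large $n$, for any $a,c>0$.*

For a fixed finite endpoint law and $\rho$ bounded below, part (a) gives both conclusions of Theorem 3.1 of Zhong et al. (2023) for the new estimator. Their factor $n^{\tau-1/2}$ is absorbed by halving $a$. Their weight is determined by the endpoint support, which the sample reveals except with exponentially small probability. Part (a) also allows $L$ to grow like $n^{1-2\tau}$, and it allows every weight satisfying (C2) when $\tau\le1/3$.

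*Example (the plug-in is suboptimal).* Let $W$ be uniform on $(0,1)$ and $Y^L=0$. Let $Y\sim W$, $Y^U\sim W$ and $X_k\sim\mathrm{Bernoulli}(1/2)$ be independent, so that $\omega_k=0$. At each $y\in(0,1)$, the error of each group's NPMLE, multiplied by $n^{1/3}$, converges to a scaled Chernoff law (Groeneboom and Wellner 1992). Hence $n^{1/3}\{\hat F_{+k}(y)-\hat F_{-k}(y)\}$ has an atomless limit law. For $\hat\omega_k=\int|\hat F_{+k}-\hat F_{-k}|\,dW$, Markov's inequality gives
$$\Pr(\hat\omega_k\le cn^{-1/3})\le2\int_0^1\Pr\{|\hat F_{+k}(y)-\hat F_{-k}(y)|\le2cn^{-1/3}\}\,dy.$$
By dominated convergence, the limit of the right side tends to zero as $c\downarrow0$. So the plug-in error is not $o_P(n^{-1/3})$. At $\tau=1/3$ and small $c$, the plug-in violates (4.2), while $\tilde\omega_k$ satisfies it.

## 5. Conclusion and Discussion

Under (C1) and (C2), formula (2.1) describes how the weight, the predictor frequencies and the confidence level together limit ADD screening.

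The results have four limitations. First, they concern rates. The numerical constants were chosen for ease of proof, and with them the polynomial step is inactive at realistic sample sizes. Second, the lower bound is a worst case over endpoint laws, and designs with very narrow intervals may allow better accuracy. Third, Theorem 3.2(a) uses an inactive predictor that is marginally associated with the response. We claim no optimality for recovery when all inactive predictors have $\omega_k=0$. Fourth, when $\log(1/\alpha)=o(\log p)$, the two bounds can differ through the logarithm $\lambda$, and we do not determine the exact rate in all such cases.

## Supplementary Materials

Implied constants depend at most on $\kappa$. They are universal in Sections S.1, S.2 and S.4, and in Proposition 4.1.

### S.1. Two Preliminary Lemmas

**Lemma S.1.** *(a) On $(0,1]$, the functions $\chi$ and $\psi$ increase and $\psi(w)/w$ decreases. Also $\chi(w)\le w$, $\chi(2w)\le4\chi(w)$, $e^{-\lambda(w)}\le tw$, and*
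$$tw\,e^{\lambda(w)/4}\lesssim tw+\sqrt t\,\psi(w).\tag{S.1}$$
*Moreover, $\Psi_{h/2}\ge\Psi_h$.*

*(b) The pieces of $\mathcal B_h$ can be merged into consecutive intervals, each containing at most six pieces and having mass at least $h$. All but the first have the form $[y,y')$.*

*Proof.* (a) We have $\lambda\ge1$ and $\lambda(w)\le\lambda(2w)+\log2$. The function $\lambda$ decreases, and differentiation shows that $w\lambda(w)$ increases. These facts and the definition of $\lambda$ give the assertions preceding (S.1). With $x=tw$, inequality (S.1) reads
$$x(e+1/x)^{1/4}\lesssim x+\{x/\log(e+1/x)\}^{1/2}.$$
The first term on the right suffices for $x\ge1$, and the second for $x<1$. Finally, $\psi$ is subadditive because $\psi(w)/w$ decreases, and $\mathcal B_{h/2}$ refines $\mathcal B_h$.

(b) The case $h=1$ is trivial. Otherwise let $z_1<\dots<z_q$ be the distinct cut points. Each of $(0,z_1),[z_1,z_2),\dots,[z_q,\infty)$ has at most two pieces. Since $W(y_i-)\le ih\le W(y_i)$, the union of any two consecutive ones has mass at least $h$. Merge them in pairs, with a final triple if needed. ∎

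The next lemma is a form of the classical improvement of polynomial approximation near the ends of an interval (see Timan 1963).

**Lemma S.2.** *Let $H$ be a function on $[0,1]^q$ that is 1-Lipschitz in each coordinate. Let $Q(u)=EH(U)$, where the $U_i$ are independent degree-$b_i$ perturbations of the $u_i$. Then $Q$ is a polynomial of degree at most $b_i$ in $u_i$, and*
$$|Q(u)-H(u)|\lesssim\sum_i\big(\sqrt{u_i}/b_i+b_i^{-2}\big).$$
*The absolute values of its monomial coefficients sum to at most $13^{\sum_ib_i}\sup|H|$.*

*Proof.* As a function of $\phi_i$, $Q$ is the convolution of an even periodic function with an even trigonometric polynomial of degree $b_i$. It is therefore a polynomial of degree at most $b_i$ in $\cos\phi_i=1-2u_i$.

We have $E\zeta_i^2\le(\pi^2/2)E(1-\cos\zeta_i)\lesssim b_i^{-2}$. Also $|\sqrt{U_i}-\sqrt{u_i}|\le|\zeta_i|/2$, so $|U_i-u_i|\le\sqrt{u_i}\,|\zeta_i|+\zeta_i^2/4$. This proves the error bound.

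Expand $Q$ in products of shifted Chebyshev polynomials. By the cosine coefficient formula, a product with $m$ nonconstant factors has coefficient at most $2^m\sup|H|$ in absolute value. The shifted Chebyshev polynomial of degree $j$ has absolute coefficient sum at most $(3+\sqrt8)^j\le6^j$. The last claim follows from $1+2\sum_{j=1}^b6^j\le13^b$. ∎

### S.2. The Error on One Block

Fix $k$ and condition on the observed values of $X_k$. The functions $f_g=F_{gk}\circ W^{-1}$ are nondecreasing, and
$$\omega_k=\sum_Bw_B\omega_B,\qquad\text{where }\omega_B=w_B^{-1}\int_B|f_+-f_-|.$$
If $T$ has law $W$, then $V$ is uniform and $W^{-1}(V)=T$ almost surely (Rüschendorf 2009). Hence (C2) gives, for every interval $I\subseteq(0,1]$,
$$\Pr(\text{retained},\,V\in I\mid X_k)\ge|I|/\kappa.\tag{S.2}$$

Let $\mu_g(I)$ be the mean of $f_g(V)$ given group $g$, retention and $V\in I$. For guards outside $(0,1]$, use $0$ and $1$ as before. Condition further on the bin, if any, to which each observation belongs, and call all this information $\mathcal F$. By (C1), the indicators $\Delta$ are then independent, with mean $\mu_g(I)$ in a bin of group $g$ and interval $I$. In particular, the $Z_B$ are conditionally independent.

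Monotonicity gives $\mu_g(B^-)\le f_g\le\mu_g(B^+)$ on $B$. Put $v_B=\sum_g\{\mu_g(B^+)-\mu_g(B^-)\}$. This is zero for atom blocks. Each interval $(ih,(i+1)h]$ holds at most one gap block, so telescoping gives
$$\sum_Bv_B\le4.\tag{S.3}$$

Let $\|Z\|_{\rm sg}=\inf\{x>0:E\exp(Z^2/x^2)\le2\}$ denote the sub-Gaussian norm.

**Lemma S.3.** *Given $\mathcal F$, if $w_B\ge1/N_k$ and $m_B\ge2K^3$, then*
$$|EZ_B-\omega_B|\lesssim(v_B+s)/K,\qquad\|Z_B-EZ_B\|_{\rm sg}\lesssim Rs.$$

*Proof.* Let $\theta=K^{-1}\sum_{\text{leaves}}|\mu_+(I)-\mu_-(I)|$. The oscillations of $f_+$ and $f_-$ over the leaves sum to at most $v_B$. Therefore $|\theta-\omega_B|\le v_B/K$.

Each leaf bin has at least $s^{-2}$ observations. Hence $\|P_B-\theta\|_2\le s$ and, by Hoeffding's inequality, $\|P_B-\theta\|_{\rm sg}\lesssim s$. Since $|Z_B-P_B|\le Rs$, the second claim follows. It remains to bound $|EZ_B-\theta|$.

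*Localization.* Let $\mathcal G$ be the event that all four guard means are within $14s$ of their expectations. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le8e^{-392K}$. The leaf bins are independent of the guard bins, so
$$E\{|Z_B-\theta|\,I(\mathcal G^c)\}\le8(R+1)s\,e^{-392K}\le s/K.$$
Now condition on guard data in $\mathcal G$. Then
$$a_g\le f_g\le a_g+M\ \text{ on }B,\qquad s\le M\le v_B+56s.$$
It suffices to show that the conditional bias for $\theta$ is $O(M/K)$. If $M>Ks$, then $Z_B=P_B$ and the bias is at most $s<M/K$. Assume from now on that $M\le Ks$.

*Approximation.* For each leaf $I$, define
$$u_{g0}=\frac{\mu_g(B)-a_g}M,\qquad u_{gl}=\epsilon_l\frac{\mu_g(I_l)-\mu_g(I_{l-1})}M\quad(l\ge1).$$
A cell's mean lies between the means of its left and right halves, so all these numbers are in $[0,1]$. Telescoping over $l$ gives
$$|\mu_+(I)-\mu_-(I)|=|a_+-a_-|+MH_I(u).$$
For $l\ge1$, the values of $u_{gl}$ on two sibling cells add up to the difference of their means divided by $M$. The level-$l$ means are nondecreasing from left to right and range over an interval of length at most $M$. Thus $u_{gl}$ sums to at most $1$ over the $2^l$ cells, and
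$$\frac1K\sum_{\text{leaves}}\sqrt{u_{gl}}\le2^{-l/2}.$$
This also holds for $l=0$.

For a fixed leaf, the $\hat u_{glj}$ use disjoint batches and have means $u_{gl}$. Hence $E\hat Q_I=Q_I(u)$, and Lemma S.2 gives
$$|EZ_B^0-\theta|\lesssim M\sum_{l=0}^J\Big(\frac{2^{-l/2}}{b_l}+\frac1{b_l^2}\Big)\le M\sum_{l=0}^J\Big(\frac{2^{-l/4}}K+\frac{2^{l/2}}{K^2}\Big)\lesssim\frac MK.\tag{S.4}$$

*Second moment.* A level-$l$ bin has at least $4^{-l}m_B\ge2K$ observations. Each of its batches has at least $4^{-l}m_B/(4K)$, so each batch mean has variance at most $4^ls^2$. Since $s\le M$, we get $\|\hat u_{glj}\|_2\le2^{l+1}$. Also $|H_I|\le J+1$ and $b_l\le2K2^{-l/4}$. Independence and Lemma S.2 give
$$\|\hat Q_I\|_2\le(J+1)\prod_{l=0}^J(26\cdot2^l)^{2b_l}\le(J+1)e^{175K},$$
because $4\sum_{l\ge0}2^{-l/4}\log(26\cdot2^l)<175$. It follows that $\|Z_B^0-\theta\|_2\le e^{180K}M$ and $\|Z_B^0-P_B\|_2\le2Ke^{180K}s$.

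*Truncation.* Using $(|x|-b)_+\le x^2/(4b)$,
$$E|Z_B-Z_B^0|\le K^2e^{360K}s/R\le s/K.$$
Together with (S.4), this proves the lemma. ∎

### S.3. Proof of Theorem 3.1

If $n\rho_k<24t$, then (3.1) is trivial for $C\ge5$. Otherwise Chernoff's bound gives $N_k\ge n\rho_k/2\ge t$, except with probability $2e^{-n\rho_k/8}\le e^{-t}/3$. Condition on such values of $X_k$, and write $N=N_k$ in this section only. It suffices to bound the error by a multiple of $r=r_W(N,t)$ with conditional probability at least $1-2e^{-t}/3$.

There is a dyadic number in $[N^{-1/2},2N^{-1/2})$. By the monotonicity of $\Psi_h$, the restriction $h\ge N^{-1/2}$ in Step 1 therefore costs at most $2N^{-1/2}$. Hence
$$\chi(h)+\Psi_h/\sqrt N\le2r.$$
Let $d$ be the number of blocks. By Lemma S.1(b), at least $d/6$ pieces have mass at least $h/6$. Consequently
$$d\le6\Psi_h/\psi(h/6)\lesssim N^{3/8}\Psi_h.\tag{S.5}$$
Call a block *full* if $m_B\ge Nw_B/(12\kappa)\ge2K_B^3$. Fullness is determined by $\mathcal F$, and Lemma S.3 applies to every full block. We will use
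$$K_B\asymp\lambda(w_B),\qquad R_BK_B^3\le e^{366K_B}\lesssim e^{\lambda(w_B)/8}.\tag{S.6}$$

*Full blocks.* Here $s_B^2\le12\kappa K_B/(Nw_B)$. Gap blocks have $w_B\le h$. By Lemma S.3 and (S.3), the total conditional bias is at most a constant times
$$\sum_{B\text{ full}}\frac{w_B(v_B+s_B)}{K_B}\lesssim\chi(h)+\frac{\Psi_h}{\sqrt N}\lesssim r.$$
For independent centered variables $\xi_i$, the general Hoeffding inequality (Vershynin 2018) states that
$$\Pr\Big(\Big|\sum_i\xi_i\Big|>x\Big)\le2\exp\Big(-c\,x^2\Big/\sum_i\|\xi_i\|_{\rm sg}^2\Big).$$
Thus, except with probability $e^{-t}/3$, the square of $\sum_{B\text{ full}}w_B\{Z_B-E(Z_B\mid\mathcal F)\}$ is at most a constant times
$$t\sum_{B\text{ full}}w_B^2R_B^2s_B^2\lesssim\frac1N\sum_Btw_Be^{\lambda(w_B)/4}\lesssim\frac{t+\sqrt t\,\Psi_h}N\lesssim r^2.$$
Here we used (S.6) and (S.1).

*Other blocks.* Let $\bar K$ be the largest power of two not exceeding $\max\{1,\lambda(1/N)/3000\}$, and let $\bar R=e^{363\bar K}$. Then $K_B\le\bar K$ whenever $w_B\ge1/N$, and $\bar R\bar K^3\lesssim(N/t)^{1/8}$. Every block satisfies $|Z_B-\omega_B|\le2\bar R$.

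Blocks with $Nw_B/(12\kappa)<2K_B^3$ have total length at most $24\kappa\bar K^3d/N$. This includes all blocks with $w_B<1/N$.

The remaining blocks own at most $8\bar Kd$ bins. By (S.2), each bin of such a block $B$ has weight times expected size at least $Nw_B/(6\kappa)$. Call a bin *deficient* if its size is below half its expectation. If $B$ is not full, it owns a deficient bin, and that bin has expected size at least $Nw_B/(6\kappa\bar K^2)$.

The total size of any fixed set of bins is a sum of independent indicators. If its mean is $x$, all bins in the set are deficient with probability at most $e^{-x/8}$. Take a union bound over the at most $2^{8\bar Kd}$ sets. Except with probability $e^{-t-2}\le e^{-t}/3$, the expected sizes of the deficient bins sum to at most $8(t+2+8\bar Kd)$.

On this event, the blocks that are not full have total length $O\{\bar K^3(t+d)/N\}$. By (S.5), their contribution to the error is at most a constant times
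$$\Big(\frac Nt\Big)^{1/8}\frac{t+d}N\lesssim\sqrt{\frac tN}+\frac{\Psi_h}{\sqrt N}\lesssim r.$$

Projection onto $[0,1]$ cannot increase the error, so (3.1) holds. The other assertions follow from union bounds over $\{1,\dots,p\}$ and over $\mathcal D$. ∎

### S.4. Proof of Theorem 3.2

Part (b) follows by applying (a) to the rule that keeps the $|\mathcal D|$ largest estimates.

For (a), take $Y^L=0$ and $Y^U\sim W$, independent of $(\mathbf x,Y)$. Then (C1) and (C2) hold, and an observation amounts to $(\mathbf x,Y^U,I(Y\le Y^U))$. Put
$$t=\log(1/\alpha)>2,\qquad t_*=\max(t,\log p)\le N,\qquad r=r_W(N,t).$$

**Step 1: a gap of order $\sqrt{t_*/N}$.** Choose $0<y<y'<\infty$ with $W([y,y'))\ge1/2$, and put $\vartheta=\sqrt{t_*/N}/6$. Let the predictors be independent Bernoulli$(\rho)$. Under law $k$, let the conditional distribution function of $Y$ be $0$ before $y$, $1/3+\vartheta X_k$ on $[y,y')$, and $1$ from $y'$ on. Then $\mathcal D=\{k\}$ and the gap is at least $\vartheta/2$.

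The Kullback–Leibler divergence between any two of these sample laws is at most $n\cdot2\rho\cdot(9/2)\vartheta^2=t_*/4$. We use two standard testing bounds (Tsybakov 2009, chap. 2).

- If $t_*=t$, the Bretagnolle–Huber inequality gives maximal error probability at least $e^{-t/4}/4>\alpha$.
- Otherwise $p>8$, and Fano's inequality gives maximal error probability at least $1-(t_*/4+\log2)/\log p>5/12>\alpha$.

This proves (a) when $r<A\sqrt{t_*/N}$, for any fixed $A$. Assume from now on that $r\ge A\sqrt{t_*/N}$, where $A$ is a large universal constant. It suffices to prove (a) with a gap of order $r$.

**Step 2: intervals and amplitudes.** The infimum in (2.1) is at least $r/2$. Let $h$ be the largest dyadic number with $\chi(h)\le r/4$. Then $\Psi_h\ge r\sqrt N/4>1$, so $h<1$. By maximality,
$$h\ge\chi(h)\ge\chi(2h)/4>r/16.$$
Take the intervals of Lemma S.1(b) and delete the first and the last. This leaves consecutive intervals $C_1,\dots,C_d$, closed on the left, with finite positive endpoints and masses $w_j\ge h$. For large $A$,
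$$\sigma:=\sum_j\psi(w_j)\ge\Psi_h/6-2\ge r\sqrt N/48\ge A\sqrt t/48.$$
Put $\lambda_j=\lambda(w_j)$ and $M_j=(\eta r/\sigma)\sqrt{\lambda_j/w_j}$. Here $\eta>0$ is a universal constant with $16\eta\le1/24$ and $72(48\eta)^2\le e^{-3}$. Then
$$\sum_j\frac{w_jM_j}{\lambda_j}=\eta r,\qquad\sum_jM_j\le\frac{\eta r}{\chi(h)}\le\frac1{24},\qquad72Nw_jM_j^2\le e^{-3}\lambda_j.\tag{S.7}$$

**Step 3: two models.** Take independent variables $X_1,X_2\sim\mathrm{Bernoulli}(\rho)$, $X_3,X_5,\dots,X_p\sim\mathrm{Bernoulli}(1/2)$, and $G\sim\mathrm{Bernoulli}(\varepsilon)$ with $\varepsilon=1/(20n)$. Set $X_4=X_1\oplus X_2\oplus X_3\oplus G$, where $\oplus$ is addition modulo 2. The vector $\mathbf x$ has full support, so active sets are unambiguous. Define
$$\text{Model 1: }\ \xi=(X_1,\;X_1\oplus X_3\oplus X_4),\qquad\text{Model 2: }\ \xi=(X_2\oplus X_3\oplus X_4,\;X_2).$$
When $G=0$, both models have $\xi=(X_1,X_2)$.

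Given $z_j=(z_{1j},z_{2j})\in[-1,1]^2$, define, for $y\in C_j$,
$$\Pr(Y\le y\mid\mathbf x)=\frac13+4\sum_{i<j}M_i+2M_j+M_j\,\xi\cdot z_j+\frac{X_3+X_4}{12}.$$
Let this function be $0$ before $C_1$ and $1$ after $C_d$. By (S.7), it is a distribution function with values in $[1/3,2/3]$ on $\bigcup_jC_j$.

Put $D_i=\sum_jw_jM_j|z_{ij}|$. In Model 1 we have $\xi=(X_1,X_2\oplus G)$. Each of $X_3$ and $X_4$ is independent of $(X_1,X_2,G)$, and their correlation is $(1-2\rho)^2(1-2\varepsilon)\ge0$. Therefore
$$\omega_1=D_1,\qquad\omega_2=(1-2\varepsilon)D_2,\qquad\omega_3=\omega_4\ge\sum_jw_j/12\ge D_1,\qquad\omega_k=0\quad(k\ge5).$$
If $D_1>D_2$, Model 1 has $\mathcal D=\{1,3,4\}$ and gap at least $D_1-D_2$. Symmetrically, if $D_2>D_1$, Model 2 has $\mathcal D=\{2,3,4\}$ and gap at least $D_2-D_1$.

**Step 4: priors.** We use Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on polynomial approximation of $|z|$. There is a universal $c_0>0$ such that, for every even $K\ge2$, some probability measures $\nu_0^K,\nu_1^K$ on $[-1,1]$ have equal moments up to order $K$ and satisfy
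$$\int|z|\,d(\nu_1^K-\nu_0^K)\ge c_0/K.$$
Choose an even $K_j\in[\lambda_j+3,\lambda_j+5]$. Draw the $z_j$ independently, from $\Pi_{1j}=\nu_1^{K_j}\otimes\nu_0^{K_j}$ in Model 1 and from $\Pi_{2j}=\nu_0^{K_j}\otimes\nu_1^{K_j}$ in Model 2.

Let $\delta_0=c_0\eta r/12$. Since $K_j\le6\lambda_j$, (S.7) gives $E(D_1-D_2)\ge2\delta_0$ in Model 1. By (S.1) and $\lambda\lesssim e^{\lambda/4}$,
$$\sum_jw_j^2M_j^2=\frac{\eta^2r^2}{\sigma^2}\sum_jw_j\lambda_j\lesssim\frac{\eta^2r^2}{\sigma^2}\Big(1+\frac\sigma{\sqrt t}\Big)\lesssim\frac{\delta_0^2}{At}.$$
For large $A$, Hoeffding's inequality gives $\Pr(D_1-D_2<\delta_0)\le e^{-10t}$. The symmetric statement holds in Model 2.

**Step 5: the two mixtures overlap.** The design $(\mathbf x_i,Y_i^U)_{i\le n}$ has the same law in both models. Let $n_j$ count the observations with $Y^U\in C_j$ and $(X_1,X_2)\ne(0,0)$. Its mean and variance are at most $2Nw_j$. By Chebyshev's inequality and $d\le1/h$,
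$$\Pr(n_j>4Nw_j\text{ for some }j)\le\frac1{2Nh^2}\le\frac{128}{A^2}.$$
So, for large $A$, with probability at least $0.9$ all $n_j\le4Nw_j$ and all observations have $G=0$. Fix such a design. Under either mixture, the censoring indicators belonging to different $C_j$ are independent. Those outside $\bigcup_jC_j$ are deterministic.

For the indicators belonging to $C_j$, let $\ell_z$ be the likelihood ratio of $z_j=z$ against $z_j=0$. Let $E_0$ denote expectation under $z_j=0$. The success probabilities under $z_j=0$ lie in $[1/3,2/3]$, so
$$E_0(\ell_z\ell_{z'})=\prod_i\{1+\gamma_i(\xi_i\cdot z)(\xi_i\cdot z')\},\qquad0\le\gamma_i\le\tfrac92M_j^2.$$
At most $n_j$ factors differ from $1$. By (S.7), for $z,z'\in[-1,1]^2$ the part of degree $m$ in $z$ is bounded in absolute value by
$$\binom{n_j}m(18M_j^2)^m\le\frac{(e^{-3}K_j)^m}{m!}.$$
For $m>K_j$ this is at most $e^{-2m}$. The signed measure $\Pi_{1j}-\Pi_{2j}$ annihilates all polynomials of degree at most $K_j$. Hence
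$$E_0\Big\{\int\ell_z\,d(\Pi_{1j}-\Pi_{2j})\Big\}^2\le4\sum_{m>K_j}e^{-2m}\le e^{-2K_j}.$$
The two mixture laws on $C_j$ are thus within $e^{-K_j}/2$ in total variation.

By Lemma S.1(a), $\sum_je^{-K_j}\le e^{-3}t\sum_jw_j\le t/20$. Couple the intervals independently. The two samples then coincide with probability at least
$$0.9\prod_j(1-e^{-K_j}/2)\ge0.9\,e^{-t/20}.$$
Consequently, for any rule given $|\mathcal D|=3$, the two mixture laws satisfy
$$\Pr\nolimits_1(\widehat{\mathcal D}\ne\{1,3,4\})+\Pr\nolimits_2(\widehat{\mathcal D}\ne\{2,3,4\})\ge0.9\,e^{-t/20}.$$
Suppose the rule erred with probability at most $\alpha$ whenever the gap is at least $\delta_0$. By Steps 3 and 4, the left side would be at most $2e^{-t}+2e^{-10t}$. For $t>2$ this is a contradiction. ∎

### S.5. Proofs for Section 4

*Proof of Proposition 4.1.* Put $\ell(q)=\log(e+q/t)$. By Lemma S.1(a), the function $q\psi(1/q)=\sqrt{q/\ell(q)}$ increases in $q$. The same lemma gives $\psi(w)\le(1+qw)\psi(1/q)$ for all $w$, and $\psi(w)\ge qw\,\psi(1/q)$ for $w\le1/q$.

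Take $q=\min(L,1/h)$. At most $2q$ pieces have positive mass, so $\Psi_h\le3\sqrt{q/\ell(q)}$. If $W$ is $L$-uniform, every piece has mass at most $1/q$, so also $\Psi_h\ge\sqrt{q/\ell(q)}$. The infimum in (2.1) is therefore at most a constant times
$$\min\bigg[\sqrt{\frac L{N\ell(L)}},\ \inf_{q\ge1}\Big\{\frac1{q\ell(q)}+\sqrt{\frac q{N\ell(q)}}\Big\}\bigg],$$
and it has this order in the uniform case. Of the two terms in braces, the first decreases and the second increases. At $q\asymp\{N/\ell(N^{1/3})\}^{1/3}$ we have $\ell(q)\asymp\ell(N^{1/3})$, and both terms have order $\{N\ell^2(N^{1/3})\}^{-1/3}$. ∎

*Proof of Corollary 4.2.* (a) Suppose $\min(L,N^{1/3})\le bN^{1-2\tau}$. For $0<a\le1$ and large $n$, (4.1) gives
$$N^\tau r_W(N,aN^{1-2\tau})\lesssim\sqrt a+\sqrt{b/\log(e+b/a)}.$$
The right side tends to zero as $a\downarrow0$. Choose $a$ so that $Cr_W(N,aN^{1-2\tau})<cN^{-\tau}$, and apply (3.1) with union bounds.

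(b) Suppose (4.2) holds for some $a,c>0$. Put $t=aN^{1-2\tau}/2$ and $\alpha=e^{-t}$. Along a subsequence, both $L/t$ and $N^{1/3}/t$ tend to infinity. For large $n$ in this subsequence, the conditions of Theorem 3.2 hold and the right side of (4.2) is at most $\alpha$. By Proposition 4.1, $r_W(N,t)/\sqrt{t/N}\to\infty$, so $N^\tau r_W(N,t)\to\infty$. This contradicts Theorem 3.2(b). ∎

## References

Cai, T. T., and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

Chen, Y., Lam, K. F., and Liu, Z. (2023), "High-Dimensional Feature Screening for Nonlinear Associations with Survival Outcome Using Restricted Mean Survival Time," arXiv:2305.05199.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

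Groeneboom, P., and Wellner, J. A. (1992), *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Basel: Birkhäuser.

Han, Y., Jiao, J., and Mukherjee, R. (2020), "On Estimation of $L_r$-Norms in Gaussian White Noise Models," *Probability Theory and Related Fields*, 177, 1243–1294.

Hu, Q., Zhu, L., Liu, Y., Sun, J., Srivastava, D. K., and Robison, L. L. (2020), "Nonparametric Screening and Feature Selection for Ultrahigh-Dimensional Case II Interval-Censored Failure Time Data," *Biometrical Journal*, 62, 1909–1925.

Jiao, J., Han, Y., and Weissman, T. (2018), "Minimax Estimation of the $L_1$ Distance," *IEEE Transactions on Information Theory*, 64, 6672–6706.

Korovkin, P. P. (1960), *Linear Operators and Approximation Theory*, Delhi: Hindustan Publishing.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

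Li, H., Cao, Z., Sun, J., and Tang, N. (n.d.), "New Feature Screening Methods for Massive Interval-Censored Failure Time Data," *Statistica Sinica*, doi:10.5705/ss.202023.0309.

Ma, T., Verchand, K. A., and Samworth, R. J. (2024), "High-Probability Minimax Lower Bounds," arXiv:2406.13447.

Rüschendorf, L. (2009), "On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process," *Journal of Statistical Planning and Inference*, 139, 3921–3927.

Tang, R., Banerjee, M., and Kosorok, M. R. (2012), "Likelihood Based Inference for Current Status Data on a Grid: A Boundary Phenomenon and an Adaptive Inference Procedure," *The Annals of Statistics*, 40, 45–72.

Timan, A. F. (1963), *Theory of Approximation of Functions of a Real Variable*, Oxford: Pergamon.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

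Zhang, J., Du, M., Liu, Y., and Sun, J. (2023), "A New Model-Free Feature Screening Procedure for Ultrahigh-Dimensional Interval-Censored Failure Time Data," *Statistica Sinica*, 33, 1809–1830.

Zhong, W., Qian, C., Liu, W., Zhu, L., and Li, R. (2023), "Feature Screening for Interval-Valued Response with Application to Study Association between Posted Salary and Required Skills," *Journal of the American Statistical Association*, 118, 805–817.

Zhu, L.-P., Li, L., Li, R., and Zhu, L.-X. (2011), "Model-Free Feature Screening for Ultrahigh-Dimensional Data," *Journal of the American Statistical Association*, 106, 1464–1475.
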